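# A short proof of the minimax laws for Gaussian factorial moments

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider estimating the $n$th photon-number factorial moment from $N$ copies of an unknown centered single-mode Gaussian state whose occupation is at least $a$. Schubr proved that the minimax squared relative risk over collective measurements tends to $1-\exp\{-1/(2\lambda)\}$ when $a\to0$, $n\to\infty$ and $Na^2/n^2\to\lambda\in(0,\infty)$. We give a short, self-contained proof. Noisy squeezed vacua reduce the lower bound exactly to one negative binomial count, and a telescoping product of Cauchy–Schwarz inequalities then yields the sharp constant. No harmonic decomposition, approximation of experiments, prior or Bessel asymptotics is needed. A single variance calculation gives the upper bounds for both collective and heterodyne measurement. The same tools recover Schubr's other three principal theorems with better constants. In particular, the heterodyne risk is at most $1-\exp\{-2(1+a^{-1})^2n^2/N\}$ for all $a>0$ and $n,N\ge1$.

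**Keywords.** Gaussian quantum states; factorial moments; minimax risk; relative loss; Hammersley–Chapman–Robbins inequality.
**MSC 2020.** 62C20, 62F12, 81P50.

## 1 Introduction

The factorial moments of the photon number in a mode with annihilation operator $b$ are

$$F_n=\langle (b^\dagger)^n b^n\rangle .$$

Suppose the state is centered Gaussian with unknown covariance, and its occupation is known to be at least $a>0$. Schubr [9] showed that for $n\ge2$ the difficulty of estimating $F_n$ in relative mean square from $N$ copies is governed by

$$x=\frac{(1+a^{-1})^2n^2}{N}. \tag{1}$$

His main theorem gives the exact quantum risk in the critical regime of growing degree and vanishing floor. It also shows that this risk is not a function of $x$ alone.

The lower bound in [9] decomposes the $N$-mode Fock space into harmonic and radial parts, and approximates the resulting law by a Poisson law through four total-variation replacements. It then solves the Poisson problem using gamma priors, Bessel expansions and posterior tail estimates, and transfers the answer back by truncating the priors. We replace this argument by two observations.

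- Adding classical noise of strength $a$ to a pure squeezed vacuum produces a state in the model. The noise does not depend on the unknown parameter, so it can be counted as part of the measurement. After phase averaging, the experiment is exactly one negative binomial count.
- Relative risk at most $R$ forces $(1-R)\,\mathbb EY^2\le(\mathbb EY)^2$. By Cauchy–Schwarz, this limits how much $\mathbb EY$ can grow from one parameter value to the next. Since $\mathbb EY$ must keep pace with the target, multiplying along a chain of parameter values bounds $R$ from below. The bound is sharp.

For the upper bounds we write $F_n/n!$ as the average of $(t+r\cos\phi)^n$ over an angle, where $t$ is the occupation and $r$ the modulus of the anomalous covariance. Quantum and heterodyne estimation then become the same calculation with two different noise levels. This removes the rank-one majorant of [9], its concentration and Wishart arguments for heterodyne data, and its reliance on an earlier quartic variance formula.

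**Prior work and contribution.** The four theorems below are those of [9], with improved constants. To our knowledge, [9] contains their only earlier proof. We keep its observable $T_n$, which it takes from [10], and its shrinkage step. We also follow it in using a Wick generating function with sphere moments, phase averaging, two-point bounds for the orders, and the two sequences that exhibit degree dependence. No result of [9] or [10] is assumed.

Several other ingredients are classical. Richter [8] expressed normally ordered moments as phase averages of Hermite polynomials in the quadratures. Identity (5) below is a form of Mehler's formula, and (7) is Laplace's integral for Legendre polynomials. The negative binomial pair count of repeated squeezed vacua appears in [1], and symmetry reductions of Gaussian quantum experiments to photon counts appear in [5, 6].

Each link of our chain is a form of the Hammersley–Chapman–Robbins inequality [2, 3]. Deriving minimax bounds from the growth of an estimator's mean goes back to Hodges and Lehmann [4], and Low [7] applies chi-square bounds iteratively for this purpose. Our contribution is the multiplicative version for relative loss, the choice of alternatives, and the common variance bound. From quantum optics we use only Wick's rule and the textbook descriptions of squeezed vacuum, additive noise and heterodyne detection [11].

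## 2 Model and principal results

A centered single-mode Gaussian state is determined by

$$t=\langle b^\dagger b\rangle,\qquad c=\langle b^2\rangle,\qquad r=|c|,\qquad r^2\le t(t+1).$$

The moment $F_n$ depends only on $(t,r)$; see (7). A procedure is a POVM on $N$ independent copies with a real outcome $Y$, which may be biased. Its maximal risk is

$$\sup_{t\ge a,\ |c|^2\le t(t+1)}\mathbb E_{t,c}\Big(\frac{Y}{F_n(t,|c|)}-1\Big)^2 .$$

Write $R_Q(N,n,a)$ for the infimum of this quantity over all procedures. Write $R_H(N,n,a)$ for the infimum over procedures based on the standard heterodyne records $Z_1,\dots,Z_N$. These records are independent centered complex Gaussians with $\mathbb E|Z_i|^2=t+1$ and $\mathbb EZ_i^2=c$. Clearly $R_Q\le R_H\le1$. Let $\gamma_a=1+a^{-1}$, and let $x$ be as in (1).

**Theorem 2.1 (Uniform degree threshold).** *For all $a>0$, $N\ge1$ and $n\ge2$,*

$$\tfrac1{400}\min(1,x)\le R_Q\le R_H\le1-e^{-2x}\le\min(1,2x).$$

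*The upper bounds also hold for $n=1$. In that degree, with universal constants,*

$$R_Q\asymp\min(1,\gamma_a/N),\qquad R_H\asymp\min(1,\gamma_a^2/N).$$

**Theorem 2.2 (Endpoint classification).** *Along any sequence with $a>0$, $N\ge1$ and $n\ge2$,*

$$R_Q\to0\iff R_H\to0\iff x\to0,\qquad R_Q\to1\iff R_H\to1\iff x\to\infty .$$

*If $0<\ell\le x\le L<\infty$, both risks lie between $\min(1,\ell)/400$ and $1-e^{-2L}$. The latter bound requires only $x\le L$.*

For a real unit vector $v\in S^{N-1}$, let $b(v)=\sum_iv_ib_i$. With $\sigma$ the uniform probability measure on the sphere, set

$$T_n=\int (b(v)^\dagger)^nb(v)^n\,d\sigma(v).$$

**Theorem 2.3 (Global quantum bound).** *For $a>0$ and $n,N\ge1$, put*

$$E^*=\frac{n^2(1+2a)^2}{2Na^2}.$$

*The positive observable $T_n$ is unbiased for $F_n$, and $\operatorname{Var}T_n\le(e^{E^*}-1)F_n^2$ whenever $t\ge a$. For every $E\ge E^*$, measuring $e^{-E}T_n$ has maximal risk at most $1-e^{-E}$. In particular, $R_Q\le1-e^{-E^*}$.*

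The exponent in [9] has the larger number $(\sqrt{1+a}+\sqrt a)^2$ in place of $1+2a$, so that version is included.

**Theorem 2.4 (Exact critical risk and degree dependence).** *If $a\to0$, $n\to\infty$ and $Na^2/n^2\to\lambda\in(0,\infty)$, then*

$$R_Q(N,n,a)\longrightarrow1-\exp\{-1/(2\lambda)\}.$$

*Moreover, there are two sequences with $n\ge2$, a common floor $a\to0$ and $x=1$ throughout, such that $\limsup R_Q$ along the first is smaller than $\lim R_Q$ along the second. Consequently, no function $\Phi$ satisfies $R_Q\to\Phi(x_0)$ along all sequences with $a\to0$, $n\ge2$ and $x\to x_0\in(0,\infty)$.*

Section 3 proves the upper bounds, and Section 4 constructs the alternatives. Section 5 completes Theorems 2.1 and 2.2. Section 6 proves Theorem 2.4 and does not depend on Section 5.

## 3 A global variance bound for both measurement classes

### 3.1 The estimators and their exact variance

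For $\omega=(v,\theta)\in S^{N-1}\times[0,2\pi)$, define a quadrature $X_\omega$ and a noise level $d$ in each of two cases:

$$\begin{aligned}
\text{quantum:}\quad&X_\omega=\big(e^{-i\theta}b(v)+e^{i\theta}b(v)^\dagger\big)/\sqrt2,&&d=\tfrac12;\\
\text{heterodyne:}\quad&X_\omega=\sqrt2\,\Re\big(e^{-i\theta}\textstyle\sum_iv_iZ_i\big),&&d=1.
\end{aligned}$$

Brackets denote expectation in the $N$-copy state or over the records. The symbol $\operatorname{Av}$ denotes the uniform average over directions and angles, with primed and unprimed variables independent. Put

$$u=t+\Re(e^{-2i\theta}c)=t+r\cos\phi,\qquad \phi=2\theta-\arg c .$$

Abbreviate $X=X_\omega$ and $X'=X_{\omega'}$. The copies are centered and independent, so in both cases

$$\langle X^2\rangle=u+d\ge0,\qquad\langle XX'\rangle=(v\cdot v')\,C,\qquad|C|^2\le(u+d)(u'+d). \tag{2}$$

Here $C=C(\theta,\theta')$ is the one-copy two-point function, and the last inequality is Cauchy–Schwarz. Wick's rule states that, as formal power series,

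$$\langle e^{zX}e^{z'X'}\rangle=\exp\{z^2\langle X^2\rangle/2+z'^2\langle X'^2\rangle/2+zz'\langle XX'\rangle\}. \tag{3}$$

Define rescaled even Hermite polynomials $W_n$ by

$$\sum_{n\ge0}\frac{\tau^n}{n!}W_n(X)=e^{-d\tau}\cosh(\sqrt{2\tau}\,X).$$

Averaging (3) over the signs in $z=\pm\sqrt{2\tau}$ and $z'=\pm\sqrt{2\tau'}$ gives

$$\sum_{n,l\ge0}\frac{\tau^n\tau'^{\,l}}{n!\,l!}\langle W_n(X)W_l(X')\rangle=e^{\tau u+\tau'u'}\cosh\big(2\sqrt{\tau\tau'}\,\langle XX'\rangle\big). \tag{4}$$

Write $(n)_k=n!/(n-k)!$. Comparing coefficients in (4), we get $\langle W_n(X)\rangle=u^n$ and

$$\langle W_n(X)W_n(X')\rangle=\sum_{k=0}^n\frac{4^k(n)_k^2}{(2k)!}\,(uu')^{n-k}\langle XX'\rangle^{2k}. \tag{5}$$

In both cases our estimator is

$$S=n!\operatorname{Av}W_n(X_\omega).$$

In the quantum case, normal ordering gives

$$e^{-\tau/2}e^{\pm\sqrt{2\tau}X}=\exp\{\pm\sqrt\tau\,e^{i\theta}b(v)^\dagger\}\exp\{\pm\sqrt\tau\,e^{-i\theta}b(v)\}. \tag{6}$$

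The $\theta$-average of the right side is $\sum_n\tau^n(b(v)^\dagger)^nb(v)^n/(n!)^2$. Hence $S=T_n$. Taking expectations with $N=1$ yields

$$F_n=n!\operatorname{Av}(t+r\cos\phi)^n . \tag{7}$$

Thus $\langle S\rangle=n!\operatorname{Av}u^n=F_n$ in both cases and for every $N$. Since $\operatorname{Av}\cos^j\phi\ge0$ for all $j$, the target is a homogeneous polynomial in $(t,r)$ with nonnegative coefficients.

The operator $T_n$ preserves the finite-dimensional eigenspaces of the total photon number $K$, and $0\le T_n\le K^n$ on each of them. It therefore has a spectral measurement. All moments of $K$ are finite in a Gaussian state, so the outcome has mean $\langle T_n\rangle$ and second moment $\langle T_n^2\rangle$.

Now average (5) and use (2). The term $k=0$ contributes $F_n^2$, which leaves

$$\operatorname{Var}S=(n!)^2\sum_{k=1}^n\frac{4^k(n)_k^2}{(2k)!}\;\operatorname{Av}(v\cdot v')^{2k}\;\operatorname{Av}\big[(uu')^{n-k}C^{2k}\big]. \tag{8}$$

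### 3.2 A moment comparison

By (2), the last average in (8) has modulus at most $M_k^2$, where

$$M_k=\operatorname{Av}\big[|u|^{n-k}(u+d)^k\big].$$

**Lemma 3.1.** *Let $\beta=1+d/t$. Then $M_k\le\beta^k\operatorname{Av}u^n$ for $1\le k\le n$.*

*Proof.* First let $0\le k\le n$ with $n-k$ even. Then

$$M_k=\operatorname{Av}\big[(t+r\cos\phi)^{n-k}(\beta t+r\cos\phi)^k\big].$$

Expanded in powers of $\cos\phi$, every term has nonnegative average. Replacing $r$ by $\beta r$ in the second factor therefore cannot decrease the sum, and it produces $\beta^k\operatorname{Av}u^n$.

If $n-k$ is odd and $k\ge1$, then Cauchy–Schwarz gives $M_k^2\le M_{k-1}M_{k+1}$. The even case applies to both factors. □

### 3.3 Sphere averaging and shrinkage

A standard normal vector in $\mathbb R^N$ can be written as $\rho v$ with $\rho$ independent of $v$. By Jensen's inequality, $\mathbb E\rho^{2k}\ge N^k$. The $2k$th moment of $\rho\,v\cdot v'$ is $(2k)!/(2^kk!)$, so

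$$\operatorname{Av}(v\cdot v')^{2k}\le\frac{(2k)!}{k!\,(2N)^k}.$$

Insert this bound and Lemma 3.1 into (8). For all $t\ge a$ we obtain

$$\frac{\operatorname{Var}S}{F_n^2}\le\sum_{k=1}^n\frac{(n)_k^2}{k!}\,q^k\le e^{n^2q}-1,\qquad q=\frac2N\Big(1+\frac da\Big)^2. \tag{9}$$

If an unbiased estimator $S$ has relative variance at most $V$, then $S/(1+V)$ has risk at most

$$\frac{V+V^2}{(1+V)^2}=\frac V{1+V}. \tag{10}$$

For $d=\frac12$ we have $n^2q=E^*$, and Theorem 2.3 follows. For $d=1$ we have $n^2q=2x$, and therefore

$$R_H\le1-e^{-2x}\qquad(a>0,\ n,N\ge1). \tag{11}$$

## 4 Quantum hard alternatives

One family supplies all the quantum lower bounds. For $y\ge0$ and a phase $\alpha$, put $p=\tanh^2y$ and $\zeta=e^{i\alpha}\tanh y$. The squeezed vacuum

$$\psi_\zeta=(1-p)^{1/4}\exp\{\zeta(b^\dagger)^2/2\}|0\rangle$$

has occupation $\sinh^2y$ and anomalous covariance $e^{i\alpha}\sinh y\cosh y$.

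Let $\Lambda$ be the channel that displaces a mode by an independent centered circular complex Gaussian of mean square $a$. It preserves centered Gaussian states, adds $a$ to $t$, and leaves $c$ unchanged. The state $\Lambda(|\psi_\zeta\rangle\langle\psi_\zeta|)$ therefore belongs to the model. Its target does not depend on $\alpha$ and equals

$$f(y)=F_n(a+\sinh^2y,\ \sinh y\cosh y).$$

Let $P_y$ be the negative binomial law

$$P_y(j)=(1-p)^{N/2}w_jp^j\quad(j\ge0),\qquad\text{where}\quad\sum_jw_jp^j=(1-p)^{-N/2}.$$

**Lemma 4.1.** *If some procedure has maximal risk at most $R$, then there is a randomized estimator $Y$ based on $J\sim P_y$ such that $\mathbb E_y(Y/f(y)-1)^2\le R$ for every $y\ge0$.*

*Proof.* Let $e_j$ be the normalization of $(\sum_i(b_i^\dagger)^2)^j|0\rangle$. These vectors do not depend on $\zeta$. They are orthonormal because $e_j$ contains exactly $2j$ photons. Expanding the exponential gives

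$$\psi_\zeta^{\otimes N}=(1-p)^{N/4}\sum_j\zeta^j\sqrt{w_j}\,e_j,$$

where the coefficients are identified by the requirement that the norm be one for every $p$. The average of this pure state over $\alpha$ is $\sum_jP_y(j)|e_j\rangle\langle e_j|$.

Given $J=j$, prepare $e_j$, apply $\Lambda$ to each mode, and run the procedure. The risk of the outcome is the $\alpha$-average of the risks at the model states above. □

The joint laws of $(J,Y)$ have the same likelihood ratios as the laws $P_y$, so randomization does not affect the inequalities below. Summing the generating function of $w_j$ gives the two quantities we need. With $p'=\tanh^2y'$,

$$\sum_j\sqrt{P_y(j)P_{y'}(j)}=\cosh(y'-y)^{-N/2}\ge e^{-N(y'-y)^2/4}, \tag{12}$$

$$\sum_j\frac{P_{y'}(j)^2}{P_y(j)}=\left[\frac{(1-p')^2}{(1-p)(1-p'^2/p)}\right]^{N/2}\qquad(p'^2<p). \tag{13}$$

## 5 Uniform orders, degree one and collapse

Suppose $Y$ has relative risk at most $R$ under two laws with targets $f_0>0$ and $f_1\ge(1+z)f_0$, where $z\ge0$. Let $A$ be the Hellinger affinity of the two laws. Integrate $f_1-f_0\le|Y-f_0|+|Y-f_1|$ against the geometric mean of their densities. Cauchy–Schwarz gives $(f_1-f_0)A\le(f_0+f_1)\sqrt R$, and hence

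$$R\ge A^2\Big(\frac z{2+z}\Big)^2. \tag{14}$$

**Lemma 5.1.** *Put $\kappa=n\gamma_a$ if $n\ge2$, and $\kappa=\sqrt{\gamma_a}$ if $n=1$. For each $h>0$ there is $y\ge0$ with $f(y+h)/f(y)\ge1+\kappa h/7$.*

*Proof.* We try two values of $y$. First, homogeneity in (7) shows that the ratio tends to $e^{2nh}$ as $y\to\infty$. It therefore exceeds $1+nh$ for large $y$.

Second, $f$ has nonnegative Taylor coefficients, so it is increasing and convex. Choose $y_0>0$ with $f(y_0)=2f(0)$. By convexity,

$$\frac{f(y_0+h)}{f(y_0)}\ge1+\frac h{2y_0}.$$

If $n\ge2$, the terms of order $r^0$ and $r^2$ in (7) give

$$\frac{f(y)}{f(0)}\ge1+\frac{n(n-1)y^2}{4a^2}\ge1+\frac{n^2y^2}{8a^2}.$$

Hence $y_0\le3a/n$, and $\max\{n,\,n/(6a)\}\ge n\gamma_a/7$ proves the claim.

If $n=1$, then $f(y)\ge a+y^2$, so $y_0\le\sqrt a$. Now use $\max\{1,\,1/(2\sqrt a)\}\ge\sqrt{\gamma_a}/3$. □

Let $x_*=\kappa^2/N$. Thus $x_*=x$ for $n\ge2$, and $x_*=\gamma_a/N$ for $n=1$. Take $h=\eta/\sqrt N$ and combine Lemmas 4.1 and 5.1 with (12) and (14):

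$$R_Q\ge e^{-\eta^2/2}\left(\frac{\eta\sqrt{x_*}}{14+\eta\sqrt{x_*}}\right)^2\qquad\text{for every }\eta>0. \tag{15}$$

*Proof of Theorem 2.1.* Setting $\eta=1$ in (15) gives $R_Q\ge\min(1,x_*)/400$. Together with (11), this settles $n\ge2$. It also gives the quantum lower bound and the heterodyne upper bound at $n=1$.

For the quantum upper bound at $n=1$, note that $F_2=2t^2+r^2$ by (7). Hence

$$\operatorname{Var}(b^\dagger b)=F_2+t-t^2=t(t+1)+r^2\le2t(t+1).$$

The mean photon count thus has relative variance at most $2\gamma_a/N$, and (10) applies.

For the heterodyne lower bound at $n=1$, take $c=0$ and $h=N^{-1/2}$. Compare $t_0=a$ with $t_1=(a+1)e^{2h}-1$. The records are circular Gaussians with variance ratio $e^{2h}$, so $A^2=(\cosh h)^{-2N}\ge e^{-1}$. Also $t_1/t_0\ge1+2\gamma_ah$. Inequality (14) now gives $R_H\ge\min(1,\gamma_a^2/N)/(4e)$. □

*Proof of Theorem 2.2.* If $x\to\infty$, take $\eta=x^{-1/4}$ in (15) to obtain $R_Q\to1$. Every other assertion follows from $\min(1,x)/400\le R_Q\le R_H\le1-e^{-2x}$. □

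## 6 The exact critical risk and degree dependence

### 6.1 A telescoping inequality

**Lemma 6.1.** *Let $\Pi_1,\dots,\Pi_{m+1}$ be mutually absolutely continuous probability laws with expectations $\mathbb E_k$, and suppose $D_k=\mathbb E_k(d\Pi_{k+1}/d\Pi_k)^2$ is finite for $k\le m$. Let $f_1,\dots,f_{m+1}>0$. If $\mathbb E_k(Y/f_k-1)^2\le R<1$ for all $k$, then*

$$(1-R)^{m+2}\le16\Big(\frac{f_1}{f_{m+1}}\Big)^2\prod_{k=1}^mD_k .$$

*Proof.* Put $\delta=1-R$ and $\mu_k=\mathbb E_kY$. The hypothesis reads

$$\mathbb E_kY^2+\delta f_k^2\le2f_k\mu_k .$$

Since $\mathbb E_kY^2\ge\mu_k^2$, it implies $\delta f_k/2\le\mu_k\le2f_k$. It also implies

$$\delta\,\mathbb E_kY^2\le2\delta f_k\mu_k-\delta^2f_k^2\le\mu_k^2 .$$

By Cauchy–Schwarz, $\mu_{k+1}^2\le D_k\,\mathbb E_kY^2\le D_k\mu_k^2/\delta$. Multiplying over $k$ gives $\delta^m\mu_{m+1}^2\le\mu_1^2\prod_kD_k$. Finally, use $\mu_{m+1}\ge\delta f_{m+1}/2$ and $\mu_1\le2f_1$. □

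### 6.2 The exact limit

Assume $a\to0$, $n\to\infty$ and $Na^2/n^2\to\lambda$, and put $s=1/(2\lambda)$. Then $E^*\to s$, so Theorem 2.3 gives $\limsup R_Q\le1-e^{-s}$.

For the reverse inequality, fix $m$ and use the alternatives

$$y_k=\frac{ksa}{n},\qquad k=1,\dots,m+1 .$$

The numbers $p_k=\tanh^2y_k$ tend to zero, and $Np_k/2\to sk^2/4$. Formula (13) applies from some index on. It shows that the laws $P_{y_k}$ satisfy

$$D_k\longrightarrow\exp\Big\{\frac s4\Big[k^2-2(k+1)^2+\frac{(k+1)^4}{k^2}\Big]\Big\}=\exp\Big\{s\Big(1+\frac1{2k}\Big)^2\Big\}.$$

By (7), with an error term uniform in $\phi$, the targets satisfy

$$\frac{f(y_k)}{n!\,a^n}=\operatorname{Av}\Big(1+\frac{ks\cos\phi+o(1)}n\Big)^n\longrightarrow g_k:=\operatorname{Av}e^{ks\cos\phi}.$$

Apply Lemmas 4.1 and 6.1, and let $R$ decrease to $R_Q$. The resulting inequality is trivially true when $R_Q=1$. Passing to the limit, we find that $\delta=\limsup(1-R_Q)$ obeys

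$$\delta^{m+2}\le16\Big(\frac{g_1}{g_{m+1}}\Big)^2\exp\Big\{s\sum_{k=1}^m\Big(1+\frac1{2k}\Big)^2\Big\}\qquad\text{for every }m.$$

The number $g_k^{1/k}$ is the $L^k$ norm of $e^{s\cos\phi}$, so it tends to the supremum $e^s$. Take $m$th roots and let $m\to\infty$ to obtain

$$\delta\le e^{-2s}\cdot e^{s}=e^{-s}.$$

Therefore $R_Q\to1-e^{-s}$.

### 6.3 Two degrees at the same scale

For integers $k\ge2$, let $a=1/(k^2-1)$, so that $\gamma_a=k^2$. Both choices $(n,N)=(2,4k^4)$ and $(n,N)=(k,k^6)$ have $x=1$.

Along the first sequence, the quantum case of (9) has $q\to1/8$. The finite sum in (9) is $4q+2q^2$, which tends to $17/32$. Hence, by (10),

$$\limsup R_Q\le\tfrac{17}{49}<0.35 .$$

Along the second sequence, $Na^2/n^2\to1$, so $R_Q\to1-e^{-1/2}>0.39$. This completes the proof of Theorem 2.4. □

*Remark.* The smaller quartic bound $1/17$ given in [9] is not needed for the theorem, but it also follows from (8). Rotating the phase so that $c=r$, we have

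$$2C=2r\cos(\theta+\theta')+(t+1)e^{-i(\theta-\theta')}+te^{i(\theta-\theta')}.$$

The second and fourth moments of $v\cdot v'$ are $1/N$ and $3/(N(N+2))$. Carrying out the angular averages in (8) gives

$$\operatorname{Var}T_2=\frac{2r^2+16t^3(t+1)+(52t^2+20t)r^2+4r^4}{N}+\frac{12\,[r^4+4r^2t(t+1)+t^2(t+1)^2]}{N(N+2)}.$$

Since $F_2^2\ge\max(4t^4,\,8t^2r^2,\,r^4)$, the relative variance is at most $1/(4Na^2)+O(\gamma_a/N+\gamma_a^2/N^2)$. This tends to $1/16$ along the first sequence, and (10) gives $1/17$.

## 7 Interpretation

The two halves of the proof explain the constant $s=1/(2\lambda)$ in different ways. In the upper bound, it is the limit of $2n^2(1+d/a)^2/N$ at the vacuum noise level $d=\frac12$. In the lower bound, each distant link of the chain multiplies the squared target by about $e^{2s}$. The squared mean of an estimator can grow by at most about $e^s/(1-R)$ per link, which forces $1-R\le e^{-s}$. Degree dependence arises because the sum in (9) stops at $k=n$, and so falls short of the exponential at fixed degree.

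Heterodyne detection doubles $d$, which multiplies the limiting exponent of the upper bound by four. We have not shown that this heterodyne exponent is sharp. The auxiliary Poisson–Bessel minimax theorem of [9] is bypassed rather than reproved.

## References

[1] E. Bagan, A. Monras and R. Muñoz-Tapia, *Phase variance of squeezed vacuum states*, arXiv:0807.4108 (2008).

[2] D. G. Chapman and H. Robbins, *Minimum variance estimation without regularity assumptions*, Ann. Math. Statist. **22** (1951), 581–586.

[3] J. M. Hammersley, *On estimating restricted parameters*, J. Roy. Statist. Soc. Ser. B **12** (1950), 192–240.

[4] J. L. Hodges, Jr. and E. L. Lehmann, *Some applications of the Cramér–Rao inequality*, Proc. Second Berkeley Symp. Math. Statist. Probab. (1951), 13–22.

[5] W. Kumagai and M. Hayashi, *Quantum hypothesis testing for Gaussian states: quantum analogues of χ², t-, and F-tests*, Comm. Math. Phys. **318** (2013), 535–574.

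[6] S. Lahiry, *Classical sufficiency in quantum statistical experiments*, arXiv:2609.29348 (2026).

[7] M. G. Low, *Chi-square lower bounds*, in Borrowing Strength: Theory Powering Applications, IMS Collections **6** (2010), 22–31.

[8] Th. Richter, *Determination of field correlation functions from measured quadrature component distributions*, Phys. Rev. A **53** (1996), 1197.

[9] S. Schubr, *Degree-dependent minimax laws for Gaussian factorial moments*, Luminary Oddities, November 1, 2026.

[10] S. Schubr, *Optimal unbiased Gaussian quantum estimation and the cost of unknown squeezing*, author-published edition 1, Luminary Oddities (2026), as cited in [9].

[11] C. Weedbrook, S. Pirandola, R. García-Patrón, N. J. Cerf, T. C. Ralph, J. H. Shapiro and S. Lloyd, *Gaussian quantum information*, Rev. Mod. Phys. **84** (2012), 621–669.
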